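\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Fractional Partition of Uniformly Random Tasks: Infinitely Many Thresholds for a Fixed Number of Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how often $n$ random tasks can be distributed among $m$ processors so that all processors make the same average profit. Let $m\ge2$ be fixed, and let profits and times be independent and uniform on $\{1,\dots,W\}$, where $W\ge n^2$ and $(\ln W)/n\to\kappa<\infty$. We find a step function of $\kappa$ to which the probability of such a fractional partition converges, except possibly at the jumps. There are infinitely many jumps. They accumulate at $\kappa^*=(\ln m)/(2m-2)$, where the function falls from $1/m^2$ to $0$. We also study the largest average profit that can be guaranteed to every processor. For $\kappa<\kappa^*$ outside a countable set, it is given exactly, with high probability, by a formula that uses only the total profit and the total time, and we find the limit law of its rescaled distance from the overall average. For $\kappa>\kappa^*$ this distance is $m^{-n/(m-1)+o(n)}$ with high probability.
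\end{abstract}

\section{Introduction}
Let $(a_1,b_1),\dots,(a_n,b_n)$ be pairs of positive integers, the profits and times of $n$ tasks, and put $S=\sum a_i$ and $T=\sum b_i$. Starting from the multi-task $n$-vehicle exploration problem, Xu and Cui \cite{XC} introduced the problem of maximizing every processor's average profit (MAP),
$$f^*=\max_{I_1,\dots,I_m}\ \min_{1\le j\le m}\ \frac{\sum_{i\in I_j}a_i}{\sum_{i\in I_j}b_i},$$
where $I_1,\dots,I_m$ is a partition of the tasks into nonempty sets. Always $f^*\le S/T$. Their fractional partition problem (FP) asks whether all $m$ ratios can equal $S/T$. They studied the worst case, in which both problems are NP-hard, and gave a pseudo-polynomial algorithm for fixed $m$.

For the classical partition problem the typical case is also understood. Take $n$ independent uniform numbers in $\{1,\dots,W\}$, with $W\to\infty$ and $(\ln W)/n\to\kappa$. Borgs, Chayes and Pittel \cite{BCP}, confirming a prediction of Mertens \cite{Me}, proved that there is a single threshold $\kappa=\ln2$ for a perfect partition into two sets. For $m$ sets, Bauke, Mertens and Engel \cite{BME} predicted the single threshold $(\ln m)/(m-1)$, and Pittel \cite{Pi} proved bounds on both sides. Borgs, Chayes, Mertens and Pittel \cite{BCMP} studied two sets of prescribed cardinalities. In these problems each set must receive a share of the total that is fixed in advance. FP leaves the shares free, and we know of no earlier study of its random instances or of those of MAP.

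In this paper, we show that this freedom produces infinitely many thresholds. Let $m\ge2$ be fixed, and let all $a_i,b_i$ be independent and uniform on $\{1,\dots,W\}$, with $W\ge n^2$ and $(\ln W)/n\to\kappa<\infty$. We define constants $\kappa_g$, $g\ge m$, by an entropy formula and prove that
\begin{equation}\label{stair}
\PP(\text{FP is true})\longrightarrow F_m(\kappa):=\frac6{\pi^2}\sum_{g\ge m:\ \kappa_g>\kappa}\frac1{g^2}
\end{equation}
whenever $\kappa$ is none of them. The reason is that the shares must be multiples of $1/\gcd(S,T)$, and unequal shares are harder to realize than equal ones. For $m=2$, the function $F_2$ starts at $1-6/\pi^2$, loses $6/(\pi g)^2$ for $g=3,5,7,\dots$ in turn, and then falls from $1/4$ to $0$.

We then turn to MAP in the same model. Put $\kappa^*=(\ln m)/(2m-2)$. If $\kappa<\kappa^*$ lies outside a countable set, then with high probability $f^*$ equals a specific function of $S$ and $T$, and $T^2(S/T-f^*)$ has a limit law. For example, if $m=2$ and $\kappa=0$, then with high probability $f^*$ is either $S/T$ or its left Farey neighbor. If $\kappa>\kappa^*$, we determine the exponential order of $S/T-f^*$.

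The main step is to decide which vectors of processor loads can be realized. The multidimensional random subset sum theorem of Becchetti et al.\ \cite{Be} does not give the sharp constant needed here. We obtain it by counting collisions among most of the tasks, and use the remaining tasks to fill the holes. The filling argument adapts Lueker's method \cite{Lu} of following the covered fraction of an interval. It ends with a known rounding step, from a filled cube to a filled zonotope; see \cite[Section 4]{CHMZ}. Exponential tilts like those in Lemma \ref{tau} occur in \cite{BCMP}.

The paper is organized as follows. Section 2 defines the model and the thresholds. Section 3 studies realizable loads and proves \eqref{stair}. Section 4 treats the optimal value of MAP, and Section 5 lists what remains open.

\section{The models}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the maximum norm, and $\one$ for an all-ones vector. An event holds \emph{w.h.p.} if its probability tends to $1$ as $n\to\infty$.

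\begin{definition}[Random instance]\label{model}
The number $m\ge2$ is fixed. The tasks $X_i=(a_i,b_i)$, $i\in[n]$, are independent and uniform on $[W]^2$, where $W=W(n)\ge n^2$ and $(\ln W)/n\to\kappa\in[0,\infty)$. Put
$$Z=(S,T)=\sum_iX_i,\qquad G=\gcd(S,T),\qquad (S',T')=Z/G.$$
Let $q\in\{0,\dots,T'-1\}$ satisfy $S'q\equiv1\pmod{T'}$, and put $\theta=q/T'$.
\end{definition}

All theorems below concern this model. Let $\Delta=\{p\in\RR^m:p_j>0,\ \sum p_j=1\}$, with center $p^*=\one/m$.

\begin{definition}[Splitting]
A splitting of $s\in\ZZ^2$ is a tuple $z=(z_1,\dots,z_m)$ of vectors in $\ZZ^2$ with sum $s$. For $p\in\Delta$, it is a $(p,\epsilon)$-splitting if $\|z_j-p_js\|\le\epsilon nW$ for all $j$. An assignment $\sigma$ maps tasks to $[m]$, and its loads are $Y_j(\sigma)=\sum_{\sigma(i)=j}X_i$. A splitting of $Z$ is realized if it equals $(Y_1(\sigma),\dots,Y_m(\sigma))$ for some assignment of all the tasks.
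\end{definition}

Partitions correspond to surjective assignments. If $\Pi$ is a partition of $[m]$ into $|\Pi|$ blocks, then $\Pi\sigma$ denotes the map sending task $i$ to the block that contains $\sigma(i)$.

\begin{definition}[Thresholds]
A profile is a measurable map $x$ from $[0,1]^2$ to the closure of $\Delta$. With $x_B=\sum_{j\in B}x_j$ and integrals over $[0,1]^2$, put
$$M_j(x)=\int u\,x_j(u)\,du,\qquad H_\Pi(x)=-\int\sum_{B\in\Pi}x_B\ln x_B\,du,$$
$$\Phi(x)=\min_{|\Pi|\ge2}\frac{H_\Pi(x)}{2(|\Pi|-1)}.$$
For $p\in\Delta$, call $x$ a $p$-profile if $M_j(x)=p_j\one/2$ for all $j$, and let $\tau(p)$ be the supremum of $\Phi$ over all $p$-profiles. Finally, put
$$\kappa^*=\frac{\ln m}{2(m-1)},\qquad \kappa_g=\max\{\tau(p):p\in\Delta,\ gp\in\ZZ^m\}\quad(g\ge m).$$
\end{definition}

Informally, $x_j(u)$ is the fraction of the tasks near $Wu$ that go to processor $j$. If we merge processors according to $\Pi$, about $e^{nH_\Pi(x)}$ assignments remain, and they must satisfy $2(|\Pi|-1)$ equations in numbers of size about $W$. This explains the form of $\Phi$.

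\section{Threshold analysis}
In the first subsection, we show that $\tau(p)$ is the threshold for realizing a splitting with shares close to $p$. In the second, we apply this to FP.

\subsection{Realizable splittings}
Write $w=w(u)=u_1+u_2$. Then $\int w=1$, $\int w^2=7/6$ and $\int wu=(7/12)\one$.

\begin{lemma}\label{tau}
\begin{enumerate}
\item[(a)] The supremum defining $\tau(p)$ is attained, and $\tau$ is positive, concave and continuous on $\Delta$. If $c>\tau(p)$, there is $\epsilon_0>0$ such that $\Phi(x)<c$ for every profile with $\max_j\|M_j(x)-p_j\one/2\|\le\epsilon_0$.
\item[(b)] The function $\tau$ decreases strictly along every ray from $p^*$. As $p\to p^*$,
$$\tau(p)=\kappa^*-\frac{3m}{14(m-1)}\|p-p^*\|_2^2+O(\|p-p^*\|^3).$$
\item[(c)] If $m=2$, then
$$2\tau(p)=\ln2+\min_{\mu\in\RR}\Big(\int\ln\cosh(\mu w)\,du-\mu|p_1-p_2|\Big).$$
\end{enumerate}
\end{lemma}

\begin{proof}
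(a) The profiles form a bounded closed convex subset of $L^2$, which is weakly compact. Each $M_j$ is linear and weakly continuous. The function $\Phi$ is concave and norm continuous, hence weakly upper semicontinuous. So the supremum is attained, and $\tau$ is concave and therefore continuous on $\Delta$. The constant profile $x=p$ gives $\tau(p)>0$. If no $\epsilon_0$ existed, a weak limit of counterexamples would be a $p$-profile with $\Phi\ge c$.

(b) Write $H$ for $H_\Pi$ when $\Pi$ consists of singletons. A $p$-profile has $\int wx_j=p_j$. Gibbs' inequality, applied at each point $u$, therefore gives
\begin{equation}\label{gibbs}
H(x)\le\int\ln\sum_je^{\lambda_jw}\,du-\lambda\cdot p\qquad(\lambda\in\RR^m).
\end{equation}
Put $y=p-p^*$ and $\lambda=6my/7$. By Taylor expansion, the right side is
\begin{equation}\label{taylor}
\ln m-\frac{3m}7\|y\|_2^2+O(\|y\|^3).
\end{equation}
Since $\Phi\le H/(2m-2)$, this is the required upper bound.

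For small $y$, the formula $x=p^*+(6/7)wy$ defines a $p$-profile, and $H(x)$ also has the expansion \eqref{taylor}. It remains to see that the singletons attain the minimum in $\Phi(x)$. By convexity, $s\ln s\le(s-1)\frac{m\ln m}{m-1}$ for $1\le s\le m$, strictly if $1<s<m$. Thus for $2\le|\Pi|<m$ the constant profile $p^*$ satisfies
$$H_\Pi(p^*)=\ln m-\frac1m\sum_{B\in\Pi}|B|\ln|B|>2\kappa^*(|\Pi|-1).$$
By continuity, these $\Pi$ do not attain the minimum when $y$ is small. This proves the expansion. In particular $p^*$ is a strict local maximum, and concavity gives the statement about rays.

(c) Here $\Phi=H/2$. Taking $\lambda=(\mu,-\mu)$ in \eqref{gibbs} gives the upper bound. The integral $\int w\tanh(\mu w)$ increases continuously from $-1$ to $1$, so it equals $p_1-p_2$ for some $\mu$. For this $\mu$, take $x_1=e^{\mu w}/(2\cosh\mu w)$ and $x_2=1-x_1$. By symmetry in $u_1$ and $u_2$ this is a $p$-profile, and it gives equality in \eqref{gibbs}.
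\end{proof}

The next lemma fills the holes of a set that is not too sparse.

\begin{lemma}\label{fill}
For each integer $D\ge1$ there is $\gamma>0$ with the following property. Let $R,W\to\infty$ with $\ln W=O(R)$, and let $V_1,\dots,V_R$ be independent and uniform on $[W]^D$. Let $C\subset\ZZ^D$ consist of at least $e^{-\gamma R}W^D$ points, all within distance $\gamma RW$ of a point $c\in\RR^D$. Then with probability $1-O(e^{-\gamma R})$, uniformly in $C$ and $c$, every integer point within distance $\gamma RW$ of $c+(RW/4)\one$ is a point of $C$ plus a subset sum of the $V_i$.
\end{lemma}

\begin{proof}
We proceed in four steps. The constants $\alpha,\beta,\gamma$ depend only on $D$, and $\gamma$ is chosen last and sufficiently small.

{\it Step 1.} Consider a fixed set of $N\ge R/2$ of the vectors, and their zonotope $P=\{\sum t_iV_i:0\le t_i\le1\}$. Call a vector $k$-dominant if its $k$th coordinate is at least $W/2$ and the others are at most $W/(4D)$. By Hoeffding's inequality, with probability $1-e^{-\Omega(R)}$ there are $\Omega(R)$ such vectors for each $k$. If $\xi\in\RR^D$, $|\xi_k|=\|\xi\|$ and $V$ is $k$-dominant, then $|\xi\cdot V|\ge W\|\xi\|_1/(4D)$. The support function of $P$ about its center $\frac12\sum V_i$ is $\frac12\sum|\xi\cdot V_i|$. Hence there is $\alpha\in(0,1/2)$ such that $P$ contains all points within $6\alpha RW$ of its center. Again with probability $1-e^{-\Omega(R)}$, the center is within $\alpha RW$ of $(NW/4)\one$.

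We use this for the last $N=R-\lfloor\alpha R\rfloor$ vectors, and keep the first $\lfloor\alpha R\rfloor$ for Steps 2 and 3.

{\it Step 2.} Put $L=(2D+1)W$ and $\ell=4(2D+1)$. The set $C$ is covered by $O(R^D)$ integer translates of $[L]^D$. So one of them, $Q$, has $|C\cap Q|\ge e^{-2\gamma R}|Q|$ for large $R$.

The difference of two independent uniform elements of $[W]$ takes each integer value in $[-W/2,W/2]$ with probability at least $1/(2W)$. An integer $v$ with $|v|\le L$ is a sum of $\ell$ such values in $\Omega(W^{\ell-1})$ ways: choose the first $\ell-1$ within $W/(4\ell)$ of $v/\ell$. Thus, if $A$ and $A'$ are sums of two disjoint batches of $\ell$ vectors, there is $\beta\in(0,1)$ with
\begin{equation}\label{spread}
\PP(A-A'=v)\ge\beta/|Q|\qquad(v\in Q-Q).
\end{equation}
Using fresh batches in each round, define
$$C_0=C\cap Q,\qquad C_{t+1}=Q\cap\big(C_t\cup(C_t+A_t-A_t')\big).$$
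By induction, each point of $C_t+A_0'+\dots+A_{t-1}'$ is a point of $C$ plus a subset sum of the vectors used so far.

Let $\rho_t=|C_t|/|Q|$ and $\Psi_t=1/\rho_t-1$. Applying \eqref{spread} to each point of $Q\setminus C_t$ gives $\EE[\rho_{t+1}-\rho_t\mid C_t]\ge\beta\rho_t(1-\rho_t)$. Since $\rho_t\le\rho_{t+1}\le2\rho_t$,
$$\EE[\Psi_t-\Psi_{t+1}\mid C_t]\ge\frac{\EE[\rho_{t+1}-\rho_t\mid C_t]}{2\rho_t^2}\ge\frac\beta2\Psi_t.$$
After $h=\lfloor\alpha R/(5\ell)\rfloor$ rounds we have $\EE\Psi_h\le e^{2\gamma R-\beta h/2}\le e^{-2\gamma R}$, provided $\gamma$ is small. So $1-\rho_h\le e^{-\gamma R}$ with probability at least $1-e^{-\gamma R}$. We condition on such a $C_h$.

{\it Step 3.} The integer points $z$ with $z-[W]^D\subseteq Q$ form a cube $Q'$ with $2DW+1$ points on a side. Take $h$ further vectors $V$. The probability that some $z\in Q'$ has $z-V\notin C_h$ for all of them is at most
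$$L^D\big((2D+1)^De^{-\gamma R}\big)^h=e^{-\Omega(R^2)}.$$
We have used $(2\ell+1)h\le\lfloor\alpha R\rfloor$ vectors. Outside the exceptional events, there is therefore an integer point $c_1$ such that every integer point within $DW$ of $c_1$ is a point of $C$ plus a subset sum of these vectors. This applies to $c_1$ itself, so $\|c_1-c\|\le(\gamma+\alpha)RW$.

{\it Step 4.} Let $z$ be an integer point within $\gamma RW$ of $c+(RW/4)\one$. The distance from $z-c_1$ to the center of $P$ is at most $(2\gamma+9\alpha/4)RW$, so $z-c_1\in P$ if $\gamma\le\alpha$. A vertex of the polytope $\{t\in[0,1]^N:\sum t_iV_i=z-c_1\}$ has at most $D$ fractional coordinates. Rounding them down gives a subset sum $v$ of the last $N$ vectors with $\|z-v-c_1\|\le DW$. Now apply Step 3 to $z-v$.
\end{proof}

To pass between profiles and assignments, fix an integer $K$ and cut $(0,1]^2$ into $K^2$ equal half-open squares, called cells. The cell of task $i$ is the one containing $X_i/W$. Given their cells, the tasks are independent, and each takes any one value with probability at most $(2K/W)^2$.

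Consider a fixed set of $N=\Theta(n)$ tasks. By Hoeffding's inequality, with probability $1-o(n^{-2})$ their cells are \emph{regular}, meaning that each cell contains $N/K^2$ of them up to an error of $n^{2/3}$. For an assignment $\sigma$ of these tasks, let $x^\sigma$ be the profile whose $j$th coordinate on each cell is the fraction of that cell's tasks sent to $j$. For regular cells, replacing each task by the center of its cell gives
\begin{equation}\label{moment}
\Big\|\frac{Y_j(\sigma)}{NW}-M_j(x^\sigma)\Big\|\le\frac1{2K}+o(1).
\end{equation}
By Stirling's formula, the number of maps from these tasks to the blocks of $\Pi$ that have the same counts as $\Pi\sigma$ in every cell is
\begin{equation}\label{count}
\exp\big(NH_\Pi(x^\sigma)+o(n)\big).
\end{equation}
Both estimates are uniform in $\sigma$.

The following theorem allows a set of errors, which will be needed in Section 4.

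\begin{theorem}\label{yes}
Let $p\in\Delta$ and $0<\kappa'<\tau(p)$. There is $\epsilon>0$ with the following property. For each $s\in[nW]^2$, let $E(s)\subseteq\ZZ^2\cap[-W,W]^2$ be a deterministic set with $|E(s)|\ge W^2e^{-2\kappa'n}$. Then w.h.p., for every $(p,\epsilon)$-splitting $z$ of $Z$, some assignment $\sigma$ satisfies
$$z_j-Y_j(\sigma)\in E(Z),\qquad j=1,\dots,m-1.$$
In particular, if $\kappa<\tau(p)$, there is $\epsilon>0$ such that w.h.p.\ every $(p,\epsilon)$-splitting of $Z$ is realized.
\end{theorem}

\begin{proof}
The last statement follows by taking $\kappa<\kappa'<\tau(p)$ and $E(s)=\{0\}$. We prove the main statement in four steps. In the first three, $E$ is one fixed set satisfying the hypothesis, and all estimates are uniform in $E$.

{\it Step 1.} We choose a family of assignments. Put $D=2(m-1)$ and take $\gamma$ from Lemma \ref{fill}. For small $\eta>0$, define $p'\in\Delta$ by
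$$p_j'=\frac{p_j-\eta/2}{1-(m-1)\eta}\qquad(j<m).$$
By continuity of $\tau$, we can fix $\eta$ with $(1-(m-1)\eta)\tau(p')>\kappa'$. Put $R=\lfloor\eta n\rfloor$, $N=n-1-(m-1)R$ and $\epsilon=\gamma\eta/3$, and fix $K>2/(\gamma\eta)$.

Take a $p'$-profile $x$ with $\Phi(x)=\tau(p')$, and average it over each cell to get $\bar x$. Averaging does not decrease any $H_\Pi$, and it moves each $M_j$ by at most $1/(2K)$. Condition on regular cells for the first $N$ tasks. In each cell, prescribe how many tasks go to each processor by rounding the proportions $\bar x$. Let $\mathcal S$ be the set of all assignments of the first $N$ tasks with these counts. Its members have $x^\sigma=\bar x+o(1)$. Define
$$F(\sigma,v)=(Y_j(\sigma)+v_j)_{j<m},\qquad C=F(\mathcal S\times E^{m-1})\subset\ZZ^D.$$
By \eqref{moment}, all points of $C$ lie within $NW/K+o(nW)\le\gamma RW$ of $c=(NWp_j'\one/2)_{j<m}$.

{\it Step 2.} We show that $C$ is large. Draw $(\sigma,v)$ and $(\sigma',v')$ independently and uniformly from $\mathcal S\times E^{m-1}$. We bound the probability of a collision $F(\sigma,v)=F(\sigma',v')$, taken over the tasks as well. Form a multigraph on $[m]$ with an edge $\{\sigma(i),\sigma'(i)\}$ for each task $i$. Fix a partition $\Pi$ of $[m]$. For a collision in which $\Pi$ is the partition into connected components, three things must happen.

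First, $\Pi\sigma'=\Pi\sigma$. By symmetry, $\Pi\sigma'$ is uniform on the maps counted in \eqref{count}. By the choice of $\eta$, this event has probability at most $e^{-2\kappa'n(|\Pi|-1)}$ for large $n$. The bound is trivial if $|\Pi|=1$.

Secondly, each block has the same total load under $\sigma$ and $\sigma'$. So $\sum_{j\in B}v_j=\sum_{j\in B}v_j'$ for each block $B$ that does not contain $m$. Given $\sigma$ and $\sigma'$, this has probability at most $|E|^{-(|\Pi|-1)}$.

Thirdly, given $\sigma,\sigma',v,v'$, the differences $Y_j(\sigma)-Y_j(\sigma')$ must take prescribed values for $j<m$, and hence also for $j=m$. Choose a spanning forest of the multigraph. It has $m-|\Pi|$ edges, and their signed incidence vectors are linearly independent. Once all other tasks are known, the tasks of the forest are therefore determined. This event has probability at most $(2K/W)^{2(m-|\Pi|)}$.

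Altogether, the collision probability is at most
$$\sum_\Pi\big(e^{2\kappa'n}|E|\big)^{-(|\Pi|-1)}\Big(\frac{2K}W\Big)^{2(m-|\Pi|)}=O(W^{-D}).$$
Given the tasks, it is at least $1/|C|$ by the Cauchy--Schwarz inequality. By Markov's inequality, $|C|\ge e^{-\gamma R}W^D$ with probability $1-O(e^{-\gamma R})$.

{\it Step 3.} We fill the holes. Concatenate the next $(m-1)R$ tasks, $m-1$ at a time, into vectors $V_1,\dots,V_R\in[W]^D$, which are independent of $C$. If $V_i$ is chosen in a subset sum, we send its $j$th task to processor $j$ for each $j<m$. Otherwise we send all its tasks to processor $m$. Task $n$ always goes to processor $m$. The choice of $p'$ gives
$$c+(RW/4)\one=(nWp_j\one/2)_{j<m}+O(W).$$
By Lemma \ref{fill}, the following holds outside an event $\mathcal B_E$ of probability $o(n^{-2})$ that depends only on $X_1,\dots,X_{n-1}$. For all $z_1,\dots,z_{m-1}\in\ZZ^2$ with $\|z_j-nWp_j\one/2\|\le2\epsilon nW$, some assignment has $z_j-Y_j\in E$ for all $j<m$.

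{\it Step 4.} We let $E$ depend on $Z$. Since $X_n$ is independent of each $\mathcal B_{E(s)}$,
$$\sum_{s\in[nW]^2}\PP(\mathcal B_{E(s)},\ Z=s)\le\sum_{s\in[nW]^2}\PP(\mathcal B_{E(s)})\,W^{-2}=o(1).$$
Finally, $\|Z-nW\one/2\|\le\epsilon nW$ w.h.p., and then Step 3 covers every $(p,\epsilon)$-splitting of $Z$.
\end{proof}

\begin{theorem}\label{no}
Let $p\in\Delta$ and $\kappa>\tau(p)$. There is $\epsilon>0$ with the following property. If $z(s)$ is a deterministic splitting of $s$ for each $s\in[nW]^2$, then the probability that $z(Z)$ is a realized $(p,\epsilon)$-splitting tends to $0$.
\end{theorem}

\begin{proof}
Fix $c$ with $\tau(p)<c<\kappa$, and take $\epsilon_0<\min_jp_j/2$ as in Lemma \ref{tau}(a). Put $\epsilon=\epsilon_0/3$, fix $K>3/\epsilon_0$, and condition on regular cells for all $n$ tasks. Call $\sigma$ plausible if $\|M_j(x^\sigma)-p_j\one/2\|\le\epsilon_0$ for all $j$. This depends only on $\sigma$ and the cells. Applied to a constant assignment, \eqref{moment} gives $\|Z/(nW)-\one/2\|\le1/(2K)+o(1)$. Applied again, it shows that every assignment realizing a $(p,\epsilon)$-splitting is plausible.

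A plausible $\sigma$ is surjective, and $H_\Pi(x^\sigma)<2c(|\Pi|-1)$ for some $\Pi$ with $|\Pi|\ge2$. There are only polynomially many tables of counts. So, by \eqref{count}, at most $\exp(2cn(|\Pi|-1)+o(n))$ maps $\Pi\sigma$ arise in this way for each $\Pi$. For one such map, the loads of the blocks are independent nonempty sums of tasks. For a given $s$, they equal the block sums of $z(s)$ with probability at most $(2K/W)^{2|\Pi|}$. Summing over $\Pi$, the maps and the $(nW)^2$ values of $s$, we get the bound
$$\sum_{|\Pi|\ge2}\exp\big(-2(\kappa-c)(|\Pi|-1)n+o(n)\big)=o(1).\qedhere$$
\end{proof}

\subsection{The thresholds of FP}
The next lemma adapts two classical facts to our model: the density of coprime pairs and the equidistribution of modular inverses.

\begin{lemma}\label{arith}
The pair $(G,\theta)$ converges in distribution to $(\mathcal G,U)$, where $\PP(\mathcal G=g)=6/(\pi g)^2$ for $g\ge1$, and $U$ is uniform on $[0,1]$ and independent of $\mathcal G$.
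\end{lemma}

\begin{proof}
Given $X_1,\dots,X_{n-1}$, the pair $(S,T)$ is uniform on $I\times J$, where $I,J\subseteq[nW]$ are intervals of $W$ integers. W.h.p.\ $\min J\ge W$, which we assume. Fix $g$, and put $I'=\{s\in\ZZ:gs\in I\}$ and $J'=\{t\in\ZZ:gt\in J\}$. By M\"obius inversion, the number of coprime pairs in $I'\times J'$ is
$$\sum_{k\le nW}\mu(k)\Big(\frac W{gk}+O(1)\Big)^2=\frac{6W^2}{\pi^2g^2}+O(W\ln(nW)+nW).$$
Since $n\le W^{1/2}$, we get $\PP(G=g)\to6/(\pi g)^2$.

Now fix an integer $h\ne0$, and let $\bar s$ denote the inverse of $s$ modulo $t$. Weil's bound for Kloosterman sums and the completion method \cite[Chapters 11 and 12]{IK} give
$$\sum_{s\in I',\ \gcd(s,t)=1}e^{2\pi ih\bar s/t}=O_h\big(t^{3/5}(1+|I'|/t)\big).$$
For $t\in J'$ we have $|I'|/t=O(1)$ and $t\le W^{3/2}$. The sum over $t\in J'$ is thus $O(W^{19/10})$, so $\EE[1_{\{G=g\}}e^{2\pi ih\theta}]\to0$. The lemma follows from Weyl's criterion and $\sum_g6/(\pi g)^2=1$.
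\end{proof}

\begin{theorem}\label{fp}
Suppose that $\kappa\ne\kappa_g$ for all $g\ge m$. Then w.h.p.\ FP is true if and only if $G\ge m$ and $\kappa<\kappa_G$. Consequently, \eqref{stair} holds.
\end{theorem}

\begin{proof}
A processor has ratio $S/T$ exactly when its load is a positive integer multiple of $(S',T')$. So FP is true exactly when the splitting $(p_jZ)_{j\le m}$ is realized for some $p\in\Delta$ with $Gp\in\ZZ^m$. No such $p$ exists if $G<m$.

Fix $g\ge m$. On the event $G=g$ there are finitely many such $p$, and each splitting is a function of $Z$. If $\kappa<\kappa_g$, one of them is realized w.h.p.\ by Theorem \ref{yes}. If $\kappa>\kappa_g$, then w.h.p.\ none is, by Theorem \ref{no}. By Lemma \ref{arith}, $G$ is bounded in probability, so both claims follow.
\end{proof}

\begin{theorem}\label{steps}
We have $0<\kappa_g\le\kappa^*$, with $\kappa_g=\kappa^*$ if and only if $m$ divides $g$. If $\nu$ is the remainder of $g$ modulo $m$, then
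$$\kappa_g=\kappa^*-\frac{3\nu(m-\nu)}{14(m-1)g^2}+O(g^{-3}).$$
Hence $F_m$ has infinitely many jumps, and they accumulate only at $\kappa^*$. Its left limit at $\kappa^*$ is $1/m^2$, and it vanishes beyond $\kappa^*$. If $m=2$, then $\kappa_3<\kappa_5<\kappa_7<\cdots$, and for odd $g$
$$\kappa_g=\frac{\ln2}2+\frac12\min_{\mu\in\RR}\Big(\int\ln\cosh(\mu w)\,du-\frac\mu g\Big).$$
\end{theorem}

\begin{proof}
The first statement follows from Lemma \ref{tau}(a) and (b). Among the points $p\in\Delta$ with $gp\in\ZZ^m$, the nearest to $p^*$ in the Euclidean norm have $\nu$ coordinates equal to $\lceil g/m\rceil/g$ and the others equal to $\lfloor g/m\rfloor/g$. Their distance $\rho$ from $p^*$ satisfies $\rho^2=\nu(m-\nu)/(mg^2)$. Since $\tau$ decreases along rays, for large $g$ the number $\kappa_g$ lies between the minimum and the maximum of $\tau$ at distance $\rho$ from $p^*$. Lemma \ref{tau}(b) now gives the expansion.

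Thus the $\kappa_g$ with $m\nmid g$ are smaller than $\kappa^*$ and tend to it. The left limit of $F_m$ at $\kappa^*$ is $\sum_{m\mid g}6/(\pi g)^2=1/m^2$. If $m=2$ and $g$ is odd, the best $p$ has $|p_1-p_2|=1/g$, and we apply Lemma \ref{tau}(b) and (c).
\end{proof}

For example, when $m=2$, numerical evaluation gives $\kappa_3\approx0.322$, $\kappa_5\approx0.338$ and $\kappa_7\approx0.342$, while $\kappa^*\approx0.347$. The first four values of $F_2$ are about $0.392$, $0.325$, $0.300$ and $0.288$.

\section{The optimal value of MAP}
When FP is false, we want to know how far $f^*$ is from $S/T$. We first introduce coordinates for splittings. Define $\delta(a,b)=Sb-Ta$, so that $S/T-a/b=\delta(a,b)/(Tb)$. Let $q_0$ be the integer with $S'q-T'q_0=1$. Then $(q_0,q)$ and $(S',T')$ form a basis of $\ZZ^2$. The vector $v=k(q_0,q)+l(S',T')$ satisfies
\begin{equation}\label{coord}
\delta(v)=Gk,\qquad v=\frac{k\theta+l}G\,Z-\Big(\frac{Gk}T,\,0\Big).
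\end{equation}

A \emph{$g$-pattern} is a pair $(k,l)\in\ZZ^m\times\ZZ^m$ with $\sum k_j=0$, $\sum l_j=g$ and $(k_j,l_j)\ne(0,0)$ for all $j$. Its shares at $t\in\RR$ are $p(t)=(tk+l)/g$. If $p(t)\in\Delta$, its \emph{cost} at $t$ is $\max_jgk_j/p_j(t)$, which is nonnegative. Splittings of $Z$ into nonzero vectors correspond to $G$-patterns. By \eqref{coord}, the pattern of a partition has $p(\theta)\in\Delta$, and $T^2(S/T-f^*)$ is the least cost at $\theta$ of a realized pattern.

For $g\ge1$ and $t\in[0,1]$, define
$$\Gamma_\kappa(g,t)=\inf\Big\{\max_j\frac{g^2k_j}{k_jt+l_j}\ :\ p(t)\in\Delta,\ \tau(p(t))>\kappa\Big\},$$
where the infimum is over $g$-patterns and $\inf\emptyset=\infty$. Let $\mathcal N$ consist of all the $\kappa_g$, together with the numbers $\sup\{\tau(p(t)):t\in\RR,\ p(t)\in\Delta\}$ for all patterns with $k\ne0$ whose line of shares meets $\Delta$. This is a countable subset of $(0,\kappa^*]$. If $m=2$, every such line passes through $p^*$, so $\mathcal N$ consists of the $\kappa_g$ alone.

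\begin{theorem}\label{easy}
Suppose that $\kappa<\kappa^*$ and $\kappa\notin\mathcal N$. Then w.h.p.
$$f^*=\frac ST-\frac{\Gamma_\kappa(G,\theta)}{T^2}.$$
Moreover, $T^2(S/T-f^*)$ converges in distribution to $\Gamma_\kappa(\mathcal G,U)$, which is finite almost surely.
\end{theorem}

\begin{proof}
Fix $g\ge1$ and $L>0$. We claim that $\min\{\Gamma_\kappa(g,\cdot),L\}$ is continuous outside a finite set, and that
\begin{equation}\label{trunc}
\PP\big(G=g,\ \min\{T^2(S/T-f^*),L\}\ne\min\{\Gamma_\kappa(g,\theta),L\}\big)\to0.
\end{equation}
If $g\ge m$ and $\kappa<\kappa_g$, then $\Gamma_\kappa(g,\cdot)=0$, and the claim follows from Theorem \ref{fp}. Otherwise, every $g$-pattern with $k=0$ and shares in $\Delta$ has $\tau<\kappa$. Steps 1 and 2 prove the claim in this case.

{\it Step 1.} We reduce to finitely many patterns. Suppose that a pattern has $p(t)\in\Delta$ and cost at most $L$ at some $t\in[0,1]$. Then $gk_j\le Lp_j(t)$ for all $j$. Since $\sum k_j=0$, we get $|k_j|\le L$, and hence $|l_j|\le g+L$. Let $\mathcal P$ be the finite set of $g$-patterns within these bounds.

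Let $A$ be the set of $t\in[0,1]$ at which some pattern in $\mathcal P$ has a zero share, or has $p(t)\in\Delta$ and $\tau(p(t))=\kappa$. Each share vanishes at most once. If $k\ne0$, then $\tau(p(t))$ is concave on its interval of definition and $\kappa$ is not its supremum, so it equals $\kappa$ at most twice. Thus $A$ is finite, and $\min\{\Gamma_\kappa(g,\cdot),L\}$ is continuous outside $A$.

{\it Step 2.} We decide which of these patterns are realized. Let $t_0\in[0,1]\setminus A$. It has an open neighborhood $J$ throughout which each pattern in $\mathcal P$ stays in one of three cases:
\begin{enumerate}
\item[(i)] some share is negative;
\item[(ii)] $p(t)\in\Delta$ and $\tau(p(t))>\kappa$;
\item[(iii)] $p(t)\in\Delta$ and $\tau(p(t))<\kappa$.
\end{enumerate}
In cases (ii) and (iii), take the $\epsilon$ that Theorem \ref{yes} or Theorem \ref{no} gives for $p(t_0)$. Shrink $J$ so that $\|p(t)-p(t_0)\|\le\epsilon/2$ on $J$.

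Consider the event $\{G=g,\ \theta\in J\}$. The splitting of each pattern is a function of $Z$. By \eqref{coord}, in case (i) it contains a negative time, and in the other cases it is a $(p(t_0),\epsilon)$-splitting for large $n$. So, outside an event of probability $o(1)$, the realized patterns of $\mathcal P$ are exactly those in case (ii). The two minima in \eqref{trunc} then agree.

Finitely many such $J$ cover $[0,1]$ minus any given open neighborhood of $A$. By Lemma \ref{arith}, the limiting probability that $\theta$ lies in that neighborhood can be made arbitrarily small. This proves \eqref{trunc}.

{\it Step 3.} We remove the truncation. If $t$ is irrational, then $(t\ZZ+\ZZ)/g$ is dense in $\RR$, so there are patterns with $p(t)$ arbitrarily close to $p^*$. Since $\kappa<\tau(p^*)$, this gives $\Gamma_\kappa(g,t)<\infty$. By Lemma \ref{arith} and the continuous mapping theorem, $\min\{\Gamma_\kappa(G,\theta),L\}$ converges in distribution to $\min\{\Gamma_\kappa(\mathcal G,U),L\}$ for each $L$. In particular,
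$$\lim_{L\to\infty}\limsup_{n\to\infty}\PP(\Gamma_\kappa(G,\theta)\ge L)=0.$$
As $G$ is bounded in probability, \eqref{trunc} now gives both statements.
\end{proof}

\begin{corollary}
Let $m=2$ and $\kappa=0$. Then w.h.p.\ $f^*=S/T$ if $G\ge2$, and $f^*=q_0/q$ if $G=1$. The latter is the largest fraction below $S/T$ with denominator at most $T$. For every $y>0$,
$$\PP\big(T^2(S/T-f^*)>y\big)\to\frac6{\pi^2}\min\{1,1/y\}.$$
\end{corollary}

\begin{proof}
Since $\tau>0$, we have $\Gamma_0(g,t)=0$ for $g\ge2$. Let $g=1$ and $0<t<1$. Up to exchanging the processors, a pattern with $p(t)\in\Delta$ has $k=(h,-h)$ with $h\ge1$, and $p_1(t)$ is the fractional part of $ht$. Its cost is $h/p_1(t)\ge1/t$, with equality for $h=1$. So $\Gamma_0(1,t)=1/t$. If $G=1$, then $S/T-1/(\theta T^2)=q_0/q$. The relations $Sq-Tq_0=1$ and $0<q<T$ identify this fraction as the left Farey neighbor of $S/T$. Now apply Theorem \ref{easy}.
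\end{proof}

In Theorem \ref{easy}, a nonzero gap has order $T^{-2}$, so it shrinks as $\kappa$ grows. Beyond $\kappa^*$, its exponential rate no longer depends on $\kappa$.

\begin{theorem}\label{hard}
If $\kappa>\kappa^*$, then
$$\frac1n\ln\Big(\frac ST-f^*\Big)\longrightarrow-\frac{\ln m}{m-1}\quad\text{in probability}.$$
\end{theorem}

\begin{proof}
{\it Step 1.} We bound the gap from below. Fix $\zeta>0$, and put $\xi=e^{-(2\kappa^*+\zeta)n}$ and $\Lambda=\xi n^2W^2$. Suppose that $S/T-f^*\le\xi$. In an optimal partition, $\delta(Y_j)$ is at most $\xi T$ times the time of processor $j$. Since $\sum_j\delta(Y_j)=0$, it follows that $|\delta(Y_j)|\le\xi T^2\le\Lambda$ for all $j$.

Fix a value of $Z$ with $G\le n$. By \eqref{coord}, at most $G(2\Lambda/G+1)\le2\Lambda+n$ integer vectors $(a,b)$ have $0<b\le T$ and $|\delta(a,b)|\le\Lambda$. So at most $(2\Lambda+n)^{m-1}$ splittings are possible. A given partition has a given tuple of loads with probability at most $W^{-2m}$. Since $m^n=e^{2\kappa^*(m-1)n}$, we obtain
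\begin{align*}
\PP(S/T-f^*\le\xi)&\le\PP(G>n)+m^n(nW)^2(2\Lambda+n)^{m-1}W^{-2m}\\
&=o(1)+n^2\big(e^{2\kappa^*n}(2n^2\xi+nW^{-2})\big)^{m-1}=o(1).
\end{align*}

{\it Step 2.} We bound the gap from above. Fix $0<\kappa'<\kappa^*$ and put $M=\lfloor e^{2\kappa'n}\rfloor$. For each $s=(S,T)\in[nW]^2$, the form $\delta$ maps $[W]^2$ into $[-nW^2,nW^2]$. Cut this range into $M$ equal intervals. One of them has at least $W^2/M$ preimages. Subtracting one of these preimages from all of them gives a set $E(s)$ as in Theorem \ref{yes}, on which $|\delta|\le2nW^2/M$. Take $\epsilon<1/(10m^2)$ for which that theorem holds with $p=p^*$.

Let $O_L$ be the open set of pairs $(g,t)$ for which some integers $k,l$ satisfy $|gk|\le L$ and $|(kt+l)/g-1/m|<\epsilon/2$. These sets increase with $L$, and their union contains every pair with $t$ irrational. By Lemma \ref{arith}, $(G,\theta)\in O_n$ w.h.p. Then \eqref{coord} gives $v\in\ZZ^2$ with $|\delta(v)|\le n$ and $\|v-Z/m\|\le\epsilon nW$. The same argument applies with $\epsilon/m$ in place of $\epsilon$, so we may assume $\|v-Z/m\|\le\epsilon nW/m$. Hence $(v,\dots,v,Z-(m-1)v)$ is a $(p^*,\epsilon)$-splitting.

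By Theorem \ref{yes}, w.h.p.\ some assignment has $v-Y_j\in E(Z)$ for all $j<m$. Since $\delta(Z)=0$, all its loads satisfy $|\delta(Y_j)|\le m(n+2nW^2/M)$. W.h.p.\ $T\ge nW/3$, and then each processor has time at least
$$T/m-m(\epsilon nW+W)\ge nW/(5m)$$
for large $n$. So the assignment is a partition, and
$$S/T-f^*=O(W^{-2}+M^{-1})=O(e^{-2\kappa'n}).$$
As $\zeta>0$ and $\kappa'<\kappa^*$ were arbitrary, the theorem follows.
\end{proof}

\section{Conclusion and future work}
In the model of Definition \ref{model}, and for $\kappa$ different from all the thresholds, the answer to FP is decided w.h.p.\ by the greatest common divisor of the total profit and the total time. Each value $g\ge m$ has a threshold $\kappa_g$, and infinitely many of these are distinct. For $\kappa<\kappa^*$ outside a countable set, the two totals also determine the optimal value of MAP w.h.p.

Our theorems do not give the probability of a fractional partition when $\kappa$ equals a threshold. It would be interesting to find the width of each transition, as was done for the classical problem in \cite{BCP}, and to let $m$ grow with $n$. Our proofs also give no efficient way to find an optimal partition, even when Theorem \ref{easy} tells us its value. We leave open for which $W$ one can be found in polynomial time.

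\begin{thebibliography}{99}
\bibitem{BME} H. Bauke, S. Mertens and A. Engel, Phase transition in multiprocessor scheduling, \emph{Phys. Rev. Lett.} 90 (2003), 158701.
\bibitem{Be} L. Becchetti, A. C. W. da Cunha, A. Clementi, F. d'Amore, H. Lesfari, E. Natale and L. Trevisan, On the multidimensional random subset sum problem, arXiv:2207.13944, 2022.
\bibitem{BCMP} C. Borgs, J. T. Chayes, S. Mertens and B. Pittel, Phase diagram for the constrained integer partitioning problem, \emph{Random Structures Algorithms} 24 (2004), 315--380.
\bibitem{BCP} C. Borgs, J. T. Chayes and B. Pittel, Phase transition and finite-size scaling for the integer partitioning problem, \emph{Random Structures Algorithms} 19 (2001), 247--288.
\bibitem{CHMZ} L. Chen, T. Hu, Y. Mao and G. Zhang, Dense subset sum in multi-dimension, arXiv:2607.10343, 2026.
\bibitem{IK} H. Iwaniec and E. Kowalski, \emph{Analytic Number Theory}, American Mathematical Society, 2004.
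\bibitem{Lu} G. S. Lueker, Exponentially small bounds on the expected optimum of the partition and subset sum problems, \emph{Random Structures Algorithms} 12 (1998), 51--62.
\bibitem{Me} S. Mertens, Phase transition in the number partitioning problem, \emph{Phys. Rev. Lett.} 81 (1998), 4281--4284.
\bibitem{Pi} B. Pittel, Perfect partitions of a random set of integers, arXiv:2210.00656, 2022.
\bibitem{XC} Y. Xu and J. Cui, A variant of multi-task $n$-vehicle exploration problem: maximizing every processor's average profit, arXiv:1103.3224, 2011.
\end{thebibliography}

\end{document}
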